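# Bias and unavoidable discontinuity in infinitesimal perturbation analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far continuity of the sample performance is necessary for infinitesimal perturbation analysis (IPA) to be unbiased. A *replica* of a sample performance is a random function of bounded variation with the same joint law of value and derivative at almost every parameter value. We compare the worst-case bias of IPA, over Lipschitz functions of the performance, with the infimum over replicas of the expected singular variation (for piecewise smooth paths, the total size of the jumps). For integrable performances with integrable derivatives, the two are equal in two cases. The first is a piecewise absolutely continuous vector performance of one parameter; here a finite infimum is attained. The second is a scalar performance of several parameters that is almost surely differentiable at almost every parameter value; here it need not be attained. With two or more parameters and two or more performance coordinates, equality can fail.

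## 1. INTRODUCTION

In Monte Carlo optimization one seeks the best value of $g(\theta)=E[\gamma(\theta)]$, where $\gamma(\theta)$ is the simulated performance of a system with parameter $\theta$. IPA estimates $\nabla g(\theta)$ by the sample derivative $\nabla\gamma(\theta)$. Glasserman [12], following Cao [9], showed that this estimate is unbiased when $\gamma$ is continuous and piecewise differentiable with a dominated derivative. He also reported that in practice continuity appears to be "almost necessary". Our aim is to determine whether there is a theorem behind this observation.

Continuity is not literally necessary. Let two customers reach an empty server at times $X_1(\theta)$ and $X_2(\theta)$, carrying i.i.d. service times $S_1$ and $S_2$, and let $\gamma$ be the wait of the later one. Then $\gamma$ jumps when the arrivals change order. But we may instead give $S_1$ to whichever customer comes first. This removes the jumps without changing the law of $(\gamma(\theta),\gamma'(\theta))$ at any $\theta$. The discontinuity belonged to the construction, and the estimator cannot detect it.

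The natural question is therefore how much discontinuity remains in the *best* construction that reproduces the joint law of performance and estimator. Call this amount $J_*$, and let $\beta$ be the worst-case bias of IPA for Lipschitz functions of $\gamma$. (Both are defined in Section 2.) We show, under integrability, that

$$\beta=J_* \tag{1}$$

for piecewise absolutely continuous functions of one parameter (Theorem 1), and for scalar functions of any number of parameters that are a.s. differentiable at almost every point (Theorem 2). The second result needs no density, no piecewise smoothness and no independence structure. Theorem 3 shows that (1) can fail in all other dimensions.

Earlier work on IPA gives sufficient conditions for continuity [12, 13], or smooths or corrects for the jumps of a given construction [14, 11]. In particular, [11] obtains a necessary and sufficient condition for unbiasedness from the correction term. These results do not produce a less discontinuous construction from a bound on the bias.

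The closest results in that direction are superposition principles. They represent a solution of the continuity equation by random curves [6, Theorem 8.2.1], with jumps allowed in [4]. Lisini [17] and Abedi, Li and Schultz [1] lift a curve of laws to paths of least expected energy or variation. Korda and Ríos-Zertuche [16, Theorem 2.2] treat scalar functions of several variables, and give a counterexample for vector functions. These theorems retain at most the *conditional mean* of the derivative given the value, so they generally replace the estimator by a different one. Bernard [8] retains the whole law of the velocity, but uses generalized curves in place of functions. What is new here is that the whole joint law is reproduced exactly by functions, at a cost equal, or arbitrarily close, to the bias. A deterministic relative is Alberti's theorem [2] that any integrable vector field is the absolutely continuous part of a gradient.

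## 2. PRELIMINARIES

Let $\Theta=(0,1)^k$ and let $\gamma$ be a random function from $\Theta$ to $\mathbf R^d$. Norms of vectors and matrices are Euclidean. We assume throughout

**(A1).** For almost every $\theta$, $\gamma$ is a.s. differentiable at $\theta$. Both $\gamma$ and $\nabla\gamma$ are jointly measurable, and $\int_\Theta E[\,|\gamma|+|\nabla\gamma|\,]\,d\theta<\infty$.

A *test function* is a bounded $C^1$ map $\varphi:\Theta\times\mathbf R^d\to\mathbf R^k$, with bounded derivatives, that vanishes for $\theta$ outside a compact subset of $\Theta$. Put

$$\Delta(\varphi)=\int_\Theta E\Big[(\operatorname{div}_\theta\varphi)(\theta,\gamma)+\sum_{i=1}^k\nabla_x\varphi_i(\theta,\gamma)\cdot\partial_i\gamma\Big]d\theta,\qquad \beta=\sup_{|\nabla_x\varphi|\le1}|\Delta(\varphi)|.$$

If $\varphi$ has the single nonzero component $\varphi_i=\zeta(\theta)h(x)$, then $\Delta(\varphi)$ is the bias $E[\partial_i h(\gamma)]-\partial_iE[h(\gamma)]$ integrated against $\zeta$, with the last derivative taken weakly. Sums of such products approximate any test function after a cutoff in $x$. Thus $\beta=0$ exactly when IPA is unbiased, in this weak sense, for every $h(\gamma)$ with $h\in C^1$ and $h,\nabla h$ bounded. In particular,

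$$\beta=0\quad\text{if the law of }\gamma(\theta)\text{ does not depend on }\theta\text{ and }E[\nabla\gamma(\theta)\mid\gamma(\theta)]=0. \tag{2}$$

A function $u\in BV(\Theta;\mathbf R^d)$ has derivative $Du=\nabla u\,d\theta+D^su$, with $D^su$ singular and $\nabla u$ the approximate gradient. Its *singular variation* is

$$J(u)=|D^su|(\Theta).$$

When $k=1$, $J(u)=0$ means that $u$ has an absolutely continuous representative. For a piecewise $C^1$ function, $J(u)$ is then the sum of the jump sizes.

A *replica* of $\gamma$ is a jointly measurable random function $\tilde\gamma$, on any probability space, whose paths are a.s. in $BV$ and which satisfies

$$(\tilde\gamma(\theta),\nabla\tilde\gamma(\theta))\overset{d}{=}(\gamma(\theta),\nabla\gamma(\theta))\quad\text{for almost every }\theta.$$

Define $J_*=\inf E[J(\tilde\gamma)]$, the infimum being over all replicas.

We use the following standard facts.

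**(F1)** (Chain rule, [5, Theorem 3.96].) If $u\in BV_{\rm loc}$ and $f$ is $C^1$ with bounded derivative, then $D(f\circ u)=M\,Du$. Here $M$ is $\nabla f$ at the approximate limit of $u$ off the jump set, and is the average of $\nabla f$ over the segment $[u^-,u^+]$ on it. In particular $M=\nabla f(u)$ Lebesgue-a.e.

**(F2)** (Coarea and structure theorems, [5, Theorems 3.40 and 3.59].) For scalar $F\in BV_{\rm loc}$, $DF=\int D1_{\{F\ge u\}}\,du$ and $|DF|=\int|D1_{\{F\ge u\}}|\,du$. For almost every $u$, $|D1_{\{F\ge u\}}|$ is surface measure on a rectifiable hypersurface, and the direction of $D1_{\{F\ge u\}}$ is normal to it.

**(F3)** (Rank-one theorem, [3].) If $u_1,u_2\in BV_{\rm loc}$ are scalar and $Du_i=p_i\tau$ for a positive measure $\tau$, then $p_1\wedge p_2=0$ $\tau$-a.e. on every Lebesgue-null Borel set.

One half of (1) is a quantitative form of the argument in [12].

**Lemma 1.** Under (A1), $\beta\le J_*$.

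*Proof.* Let $u\in BV$ and let $\varphi$ be a test function with $|\nabla_x\varphi|\le1$. The map $\theta\mapsto\varphi(\theta,u(\theta))$ has compact support, so its divergence is a measure with integral zero. By (F1), the absolutely continuous part of this measure is the integrand of $\Delta$ with $u$ in place of $\gamma$, and the singular part has mass at most $J(u)$. Take $u=\tilde\gamma$ and average, noting that a replica has the same $\Delta$ as $\gamma$. ∎

**Example 1.** It is essential that $J$ count singular continuous variation as well as jumps. Let $\Gamma$ be the Cantor function, equal to 1 on $[1,\infty)$, and let $\gamma(\theta)=\Gamma(\theta+U)$ with $U$ uniform on $(0,1)$. Then $\gamma$ is continuous and $\gamma'(\theta)=0$ a.s. at each $\theta$, yet $g'(\theta)=1-\Gamma(\theta)>0$. This example meets all the hypotheses of Theorem 1 of [12]. That theorem therefore needs an additional assumption, for instance that $\Gamma$ is Lipschitz. Lemma 1 of [12] is unaffected, provided "piecewise" allows only countably many exceptional points.

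## 3. FUNCTIONS OF ONE PARAMETER

Let $k=1$, with $d$ arbitrary. We suppose

**(A2).** There are disjoint random open intervals $I_1,I_2,\dots$, some possibly empty, on each of which $\gamma$ is absolutely continuous. Each fixed $\theta$ a.s. lies in one of them.

This is the usual situation in a discrete event system, where the order of events is a.s. constant near any given $\theta$.

A *piece* is a pair $(I,c)$, with $I\subset\Theta$ a nonempty open interval and $c\in C([0,1];\mathbf R^d)$. Identifying $I$ with its endpoints makes the set of pieces a Polish space. The pieces of $\gamma$ are its restrictions to the nonempty $I_j$, extended by constants. Their *intensity* $\Lambda$ assigns to each set of pieces the expected number of pieces of $\gamma$ in it.

**Theorem 1.** Under (A1) and (A2), $\beta=J_*$. If $\beta<\infty$, the infimum is attained by a replica made of pieces with the same intensity $\Lambda$.

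*Proof.* By Lemma 1 we may assume $\beta<\infty$. We splice the pieces by optimal transport on finer and finer grids, adapting the method of [17, 1]. Let $\Lambda_t$ be the restriction of $\Lambda$ to pieces whose interval contains $t$. By (A2), it is a probability measure.

*Step 1: one cell.* For $0<s<t<1$ put

$$\beta_{s,t}=\sup_h\Big\{E[h(\gamma(t))]-E[h(\gamma(s))]-\int_s^tE[\nabla h(\gamma)\cdot\gamma']\,d\theta\Big\},$$

where $h$ ranges over bounded $C^1$ functions with $|\nabla h|\le1$. The sum of the $\beta_{s,t}$ over the cells of any grid is at most $\beta$. To see this, take $\varphi=\sum_j\zeta_j(\theta)h_j(x)$, with $\zeta_j$ a smooth trapezoid increasing to the indicator of the $j$th open cell. The limit can be taken because $E[h_j(\gamma(\theta))]$ is continuous in $\theta$, by (A2).

Let $H$ be the event that a single piece of $\gamma$ contains both $s$ and $t$. The fundamental theorem of calculus applies on $H$, so

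$$E[h(\gamma(t))-h(\gamma(s));H^c]\le\beta_{s,t}+E\Big[\int_s^t|\gamma'|\,d\theta;H^c\Big]. \tag{3}$$

Couple $\Lambda_s$ and $\Lambda_t$ as follows. A piece containing both points is matched with itself. The remaining parts of the two measures are coupled to minimize the mean distance between the value of the first piece at $s$ and that of the second at $t$. By Kantorovich–Rubinstein duality, this minimum is the supremum of the left side of (3). Writing $S_s,S_t$ for the coupled pieces, we obtain

$$E|S_t(t)-S_s(s)|\le\beta_{s,t}+\int_s^tE|\gamma'|\,d\theta. \tag{4}$$

*Step 2: a grid.* Chain these couplings along $D_r=\{j2^{-r}:0<j<2^r\}$. This gives random pieces $S_t\sim\Lambda_t$, $t\in D_r$. For $s,t\in D_r$,

$$S_s=S_t\quad\text{whenever }S_s\text{ contains }t\text{ or }S_t\text{ contains }s. \tag{5}$$

Indeed, a piece is kept as long as it contains the next grid point, and a newly chosen piece does not contain the preceding one. By (4), the expected variation of $t\mapsto S_t(t)$ on $D_r$ is at most

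$$V=\beta+\int_\Theta E|\gamma'|\,d\theta.$$

*Step 3: the limit.* The marginals $\Lambda_t$ do not depend on $r$. By tightness and diagonalization, a subsequence converges in finite-dimensional distributions to a family $(S_t)$ indexed by $D=\bigcup_rD_r$. Condition (5) defines a closed set, so it holds in the limit. By the portmanteau theorem and monotone convergence, the expected variation of $t\mapsto S_t(t)$ on $D$ is at most $V$.

Two overlapping pieces of this family share a point of $D$, so they coincide by (5). Enumerate $D$ and classify the distinct pieces by the first point they contain. Since $S_t\sim\Lambda_t$, this shows that their intensity is $\Lambda$. Hence each fixed $\theta$ is a.s. covered, and the piece covering it has law $\Lambda_\theta$.

Define $\tilde\gamma$ by these pieces on their union, an open set of full measure containing $D$. Its variation there equals its variation on $D$, and we extend it by right limits. Then $\tilde\gamma$ is a replica with $E|D\tilde\gamma|(\Theta)\le V$. Also $\int E|\tilde\gamma'|=\int E|\gamma'|$, and subtracting gives $E[J(\tilde\gamma)]\le\beta$. ∎

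Suppose in particular that the pieces of $\gamma$ are $C^1$ and that their number has finite mean. The same is then true of the replica. For such $\gamma$ we have a converse to the continuity argument of [12]: *$\beta=0$ if and only if $\gamma$ has a continuous, piecewise $C^1$ replica.*

## 4. SCALAR PERFORMANCE WITH SEVERAL PARAMETERS

We now take $d=1$ and $k$ arbitrary, and assume only (A1) and $\beta<\infty$. There are no longer any pieces to splice. Instead we write the law of $(\gamma,\nabla\gamma)$ as a mixture of laws under which the derivative is a function of the value, and apply inversion to each component.

Let $Z=\Theta\times\mathbf R$, with points $z=(\theta,x)$. Consider a measure $\nu$ on $Z\times\mathbf R^k$, with points $(z,v)$. Suppose its $\theta$-marginal is a positive multiple of Lebesgue measure and $\int(|x|+|v|)\,d\nu<\infty$. Let $\mu$ be its marginal on $Z$, and let $F(\theta,\cdot)$ be the distribution function of the $\theta$-section of $\mu$. A bar denotes conditional expectation given $z$. Define the distribution $B$ by

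$$DF=(-\bar v,1)\,\mu+(B,0). \tag{6}$$

We call $\nu$ *admissible* if $B$ is a finite measure.

For $\psi\in C_c^1(Z;\mathbf R^k)$ and $\varphi(\theta,x)=\int_{-\infty}^x\psi(\theta,y)\,dy$, Fubini's theorem gives

$$\langle B,\psi\rangle=\int(\operatorname{div}_\theta\varphi+\psi\cdot v)\,d\nu. \tag{7}$$

Thus $B$ is linear in $\nu$. Let $\nu^0$ be the law of $(\theta,\gamma(\theta),\nabla\gamma(\theta))$ with $\theta$ uniform. By (7), it is admissible and $|B^0|(Z)\le\beta$.

The first lemma is the coarea argument of [16], with a singular term added.

**Lemma 2.** Let $\nu$ be an admissible probability measure with $B\perp\mu$, and let $q_u(\theta)=\inf\{x:F(\theta,x)\ge u\}$. For almost every $u\in(0,1)$, $q_u\in BV$ and $\nabla q_u(\theta)=\bar v(\theta,q_u(\theta))$ a.e. Moreover,

$$\int_0^1J(q_u)\,du\le|B|(Z).$$

*Proof.* Let $E_u=\{F\ge u\}=\{x\ge q_u(\theta)\}$. There is no cancellation in (F2). Hence, for almost every $u$, the direction of $D1_{E_u}$ agrees $|D1_{E_u}|$-a.e. with that of $DF$.

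Choose a Borel set $A$ carrying $\mu$ with $|B|(A)=0$. By (6), this direction is parallel to $(-\bar v,1)$ on $A$, and has zero last coordinate off $A$. Now $D_x1_{E_u}$ is the image $\mu_u$ of Lebesgue measure under $\theta\mapsto(\theta,q_u(\theta))$. Therefore

$$D_\theta1_{E_u}=-\bar v\,\mu_u+B_u,\qquad \int_0^1|B_u|(Z)\,du=|DF|(Z\setminus A)=|B|(Z),$$

where $B_u$ is the restriction of $D_\theta1_{E_u}$ to $Z\setminus A$.

The measure $B_u$ lives on the part of a rectifiable hypersurface where the normal has zero last coordinate. The projection onto $\Theta$ has zero Jacobian there, so by the area formula the projection of $B_u$ is singular.

Finally, $q_u\in L^1$ for almost every $u$. Testing against functions of $\theta$, with an expanding cutoff in $x$, shows that $Dq_u$ is minus the projection of $D_\theta1_{E_u}$. The claims follow. ∎

The next lemma shows that, over null sets of $Z$, $\nu^0$ already has the properties we want. This is the only place where the differentiability of $\gamma$ is used.

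**Lemma 3.** Let $N\subset Z$ be a Lebesgue-null Borel set. Over $N$, $v$ is $\nu^0$-a.e. a function of $z$, and the restrictions of $B^0$ and $\mu^0$ to $N$ are mutually singular.

*Proof.* We drop the superscript. For positive integers $M,R$, let $\gamma^R$ be $\gamma$ truncated at $\pm R$, and put

$$\gamma^\circ(\theta)=\operatorname*{ess\,inf}_{\theta'}\,\{\gamma^R(\theta')+M|\theta-\theta'|\}.$$

This is a random $M$-Lipschitz function. At a point where $\gamma$ is differentiable, $\gamma^\circ=\gamma$ once $R$, and then $M$, is large enough. The gradients agree a.e. on the coincidence set. So countably many sets $\{\gamma^\circ=\gamma,\ \nabla\gamma^\circ=\nabla\gamma\}$ cover almost all pairs $(\theta,\omega)$.

Fix $M,R$, and let $\mu^\circ$ be the law of $(\theta,\gamma^\circ(\theta))$. Write $DF=p\tau$ with $\tau=|DF|+\mu^\circ$. For an event $H$, let

$$G_H(\theta,x)=P(H\cap\{\gamma^\circ(\theta)\le x\}).$$

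Since $\gamma^\circ$ is Lipschitz, $DG_H$ is the image of $1_H(-\nabla\gamma^\circ,1)\,d\theta\,dP$ under $(\theta,\omega)\mapsto(\theta,\gamma^\circ)$. Apply (F3) to $F$ and $G_H$. For every Borel $\Theta'\subset\Theta$ we get

$$\int_{\Theta'}E\big[1_H\,1_N(\theta,\gamma^\circ)\;p(\theta,\gamma^\circ)\wedge(-\nabla\gamma^\circ,1)\big]\,d\theta=0 .$$

As $H$ and $\Theta'$ are arbitrary, the integrand vanishes a.e.

At $|DF|$-almost every point, and hence at $\mu$-almost every point, $p$ is a positive multiple of the direction $n$ of $DF$. Letting $M,R$ vary, we conclude that $(-v,1)$ is parallel to $n(z)$ for $\nu$-almost every $(z,v)$ with $z\in N$. This determines $v$ from $z$.

The set $A=N\cap\{n_{k+1}>0\}$ carries the restriction of $\mu=D_xF$ to $N$. On $A$ we have $DF=(-\bar v,1)\mu$, so $|B|(A)=0$ by (6). ∎

The main step splits $\nu$ into two halves at almost no cost in bias. The half to which a point $(z,v)$ belongs reveals, together with $z$, one prescribed bit of $v$. The rapidly oscillating function in the proof is the basic device of convex integration [15]. We place it in the coordinates $(\theta,F)$, which preserves the marginals exactly, however irregular they are.

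**Lemma 4.** Let $\nu$ be admissible, and let $N$ be a Lebesgue-null Borel set carrying the singular parts of $\mu$ and $B$. Let $\chi:\mathbf R^k\to\{-1,1\}$ be Borel and let $\delta>0$. Then $\nu=\nu_++\nu_-$ for admissible measures $\nu_\pm$ of equal mass, and there is a Borel function $a:Z\to\{-1,0,1\}$, such that

(a) $|B_+|+|B_-|\le|B|+e$, where $e$ is an absolutely continuous positive measure with $e(Z)\le\delta$;

(b) $\sum_\pm\nu_\pm\{(z,v):z\notin N,\ a(z)\chi(v)\ne\pm1\}\le\delta$;

(c) $\sum_\pm|B_\pm|(\{a=\pm1\})\le\delta$.

*Proof.* By scaling, assume that $\nu$ has mass one. Off $N$ write $\mu=\rho\,dz$ and $B=w\,dz$. Put

$$\eta=-(1+\bar\chi)\,w-\rho\,\overline{(\chi-\bar\chi)v},\qquad \xi=(\eta,\bar\chi),\qquad \Psi(\theta,x)=(\theta,F(\theta,x)).$$

*Step 1: a compact set.* Off $N$, $\mu$ is carried by the points at which $F$ has a finite positive derivative in $x$. By Lusin's theorem there is a compact set $K$ of such points, disjoint from $N$, on which $F$ and $\xi$ are continuous, with

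$$\mu(Z\setminus(N\cup K))\le\delta/2 .$$

Since $F$ is monotone in $x$, $\Psi^{-1}(\Psi(z))=\{z\}$ for $z\in K$. Thus $\Psi$ is a homeomorphism of $K$ onto a compact set $K'\subset\Theta\times(0,1)$, and $\Psi^{-1}(K')=K$. We regard $\xi$ also as a continuous function on $K'$.

By Markov's inequality, $\{c\le F\le1-c\}$ has finite Lebesgue measure for each $c>0$. So if $O_j$ are open neighborhoods shrinking to $K'$, then

$$\operatorname{Leb}\big(\Psi^{-1}(O_j)\setminus K\big)\to0. \tag{8}$$

*Step 2: a wave.* Write $y=(\theta,u)$ for points of $\Theta\times(0,1)$. We claim there are $\Phi_j\in C_c^\infty(O_j)$ and Borel signs $a_j$ on $K'$ such that

- $|\partial_u\Phi_j|\le1$;
- the gradients $\nabla\Phi_j$ are uniformly bounded;
- $\nabla\Phi_j-a_j\xi\to0$ in Lebesgue measure on $K'$.

Take the cubes $Q$ of a fine grid that meet $K'$. For each, choose a nonzero vector $\xi_Q$ close to $\xi$ on $Q\cap K'$, with last coordinate in $(-1,1)$. Choose a smooth cutoff $0\le\zeta_Q\le1$, supported inside $Q$ and equal to one on all but a small fraction of $Q$. Let $S$ be smooth and periodic, with $|S'|\le1$, and with $|S'|=1$ on all but a small fraction of a period. Set

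$$\Phi_j(y)=R^{-1}\sum_Q\zeta_Q(y)\,S(R\,\xi_Q\cdot y).$$

On $Q$ the gradient is $\zeta_QS'(R\,\xi_Q\cdot y)\,\xi_Q+O(1/R)$. Let $a_j$ be the sign of $S'(R\,\xi_Q\cdot y)$, taken to be $+1$ at zeros. Choosing $R$ last, and large, proves the claim.

The map $\Psi$ sends the restriction of $\mu$ to $K$ to a measure bounded by Lebesgue measure, and $\rho>0$ a.e. on $K$. Hence the convergence in measure also holds on $K$, after composition with $\Psi$. We now drop the index $j$, and define $a$ on $Z$ as $a_j\circ\Psi$ on $K$ and zero elsewhere.

*Step 3: the two halves.* Let $f=\Phi\circ\Psi$. By (F1),

$$Df=\big((\nabla_\theta\Phi)\circ\Psi,\,0\big)\,dz+m\,DF, \tag{9}$$

where $m$ is Borel, $|m|\le1$, and $m=(\partial_u\Phi)\circ\Psi$ Lebesgue-a.e.

Define $t(z,v)\in[-1,1]$ as follows. For $z\notin K$, let $t=m(z)$. For $z\in K$, let $t$ be the convex combination of $a(z)\chi(v)$ and the constant $\operatorname{sgn}(m-a\bar\chi)$, with weights depending only on $z$, for which $\bar t=m$. For fixed $z\in K$ the difference $t-a\chi$ has one sign, so

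$$\overline{|t-a\chi|}=|m-a\bar\chi|\quad\text{on }K. \tag{10}$$

Put $\nu_\pm=\frac12(1\pm t)\nu$. By (9), $D_xf=m\mu=\bar t\mu$. Also $f(\theta,x)$ vanishes for large $|x|$. Hence $\nu_\pm$ has distribution function $\frac12(F\pm f)$, and its $\theta$-marginal is exactly one half of Lebesgue measure.

*Step 4: the bias.* Let $\kappa=-a$ on $K$ and $\kappa=m$ off $K$. From (6) and (9),

$$B_\pm=\tfrac12(1\pm\kappa)B\pm\tfrac12\,e_0\,dz. \tag{11}$$

Here $e_0=(\nabla_\theta\Phi)\circ\Psi$ off $K$, while on $K$

$$\begin{aligned}e_0&=(m+a)w+\rho\,\overline{(t-m)v}+(\nabla_\theta\Phi)\circ\Psi\\&=(m-a\bar\chi)(w-\rho\bar v)+\rho\,\overline{(t-a\chi)v}+\big((\nabla_\theta\Phi)\circ\Psi-a\eta\big).\end{aligned}$$

Let $j\to\infty$. The integral of $|e_0|$ off $K$ tends to zero by (8). On $K$, each of the last three terms tends to zero in $L^1$, by Step 2, (10) and dominated convergence.

For large $j$, (11) gives (a) with $e=|e_0|\,dz$, since $|\kappa|\le1$. It also gives (c), since $1\pm\kappa=0$ on $\{a=\pm1\}$. The sum in (b) is at most

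$$\frac\delta2+\frac12\int_{K\times\mathbf R^k}|t-a\chi|\,d\nu,$$

and the integral tends to zero by (10). ∎

Iterating Lemma 4, and then applying Lemma 2, we obtain

**Theorem 2.** Let $d=1$. Under (A1), $\beta=J_*$. In particular, $\beta=0$ if and only if $\gamma$ has replicas of arbitrarily small expected singular variation.

*Proof.* By Lemma 1 we may assume $\beta<\infty$. Fix $\varepsilon>0$, and a Lebesgue-null Borel set $N$ carrying the singular parts of $\mu^0$ and $B^0$. Choose $\chi_0,\chi_1,\dots$ so that each of the following occurs infinitely often: the constant 1, and the functions $2\cdot1_{\{v_i\le c\}}-1$ with $1\le i\le k$ and $c$ rational.

*Step 1: repeated splitting.* Start with $\nu_\emptyset=\nu^0$. For a string $s$ of $r$ signs, split $\nu_s$ into $\nu_{s+}$ and $\nu_{s-}$ by Lemma 4, using $\chi_r$ and $\delta=2^{-r}\varepsilon_r$, where $\varepsilon_r=2^{-r-1}\varepsilon$. Denote the resulting function and error measure by $a_s$ and $e_s$. By (a), the same set $N$ serves at every stage.

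By Kolmogorov's theorem there is a joint law $\hat\nu$ of $(z,v)$ and an infinite sign sequence $L$ whose restriction to the event "$L$ begins with $s$" has marginal $\nu_s$. Under $\hat\nu$, the signs are fair, independent, and independent of $\theta$. Let $\nu_L$ be the conditional law of $(z,v)$ given $L$, with associated $\mu_L,F_L,B_L$. Write $L|r$ for the first $r$ signs.

*Step 2: the bias given $L$.* By (7) and martingale convergence, $2^r\langle B_{L|r},\psi\rangle\to\langle B_L,\psi\rangle$ a.s., for each $\psi$. The variation on an open set $A$ is a supremum over countably many $\psi$. Hence

$$|B_L|(A)\le\liminf_r2^r|B_{L|r}|(A)\quad\text{a.s.}$$

Fatou's lemma and (a) give

$$E\big[\,|B_L|(A);\ L\text{ begins with }s\,\big]\le|B_s|(A)+\sum_{s'\text{ extending }s}e_{s'}(A), \tag{12}$$

where the sum includes $s'=s$. The right side is a finite measure in $A$, so by outer regularity (12) holds for all Borel $A$. In particular, $\nu_L$ is a.s. admissible and

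$$E|B_L|(Z)\le|B^0|(Z)+\varepsilon\le\beta+\varepsilon. \tag{13}$$

*Step 3: the derivative is determined.* By (b),

$$\hat\nu\{z\notin N,\ \chi_r(v)\ne L_{r+1}\,a_{L|r}(z)\}\le\varepsilon_r.$$

So, off $N$, each of the recurring functions of $v$ is a limit in measure of functions of $(z,L)$. These functions determine $v$. Over $N$, Lemma 3 applies. Thus $v=b(z,L)$ $\hat\nu$-a.e., for some Borel function $b$.

*Step 4: the bias is singular.* For those $r$ with $\chi_r\equiv1$, let $A_r=\{z:a_{L|r}(z)=L_{r+1}\}$. By (b), (c) and (12),

$$E\big[\mu_L(Z\setminus(N\cup A_r))\big]\le\varepsilon_r,\qquad E\big[|B_L|(A_r)\big]\le\varepsilon_r+\sum_{r'>r}\varepsilon_{r'}=2\varepsilon_r.$$

Both quantities inside the expectations therefore tend to zero a.s. along these $r$. It follows that $B_L$ is a.s. singular with respect to the part of $\mu_L$ off $N$.

Lemma 3 provides $A\subset N$ with $\mu^0(N\setminus A)=0=|B^0|(A)$. Then $\mu_L(N\setminus A)=0$ a.s. Since the $e_s$ are absolutely continuous, (12) also gives $|B_L|(A)=0$ a.s. Hence $B_L\perp\mu_L$ a.s.

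*Step 5: inversion.* Let $U$ be uniform on $(0,1)$ and independent of $L$, and set

$$\tilde\gamma(\theta)=\inf\{x:F_L(\theta,x)\ge U\}.$$

By Lemma 2 and (13), $\tilde\gamma$ is a.s. in $BV$, with

$$\nabla\tilde\gamma(\theta)=b(\theta,\tilde\gamma(\theta),L)\ \text{ a.e.},\qquad E[J(\tilde\gamma)]\le\beta+\varepsilon.$$

For uniform $\theta$, the triple $(\theta,\tilde\gamma(\theta),L)$ has the law of $(\theta,x,L)$ under $\hat\nu$. Therefore $(\theta,\tilde\gamma(\theta),\nabla\tilde\gamma(\theta))$ has law $\nu^0$, and $\tilde\gamma$ is a replica. ∎

The proof also gives a formula: when $\beta$ is finite, both sides of (1) equal $|B^0|(Z)$. For an indicator performance with mean $g$, such as the survival indicator in Example 2 of [12], this is the total variation of $g$.

The next two examples show that the infimum in Theorem 2 need not be attained. In both, $U$ is uniform on $(0,1)$.

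**Example 2.** Let $k=1$. Let $C\subset[0,1]$ be compact and nowhere dense, with Lebesgue measure $\alpha>0$, and let $q$ be the quantile function of the uniform law on $C$. Then $q'=\alpha$ a.e. With $\sigma$ an independent fair sign, put

$$\gamma(\theta)=q(\operatorname{frac}(U+\sigma\theta)).$$

At each $\theta$, the derivative is a.s. $\sigma\alpha$ and is independent of $\gamma(\theta)$. So $\beta=0$ by (2). But a continuous replica would take its values in $C$, and would therefore be constant. Thus (A2) cannot be dropped from the attainment statement in Theorem 1.

**Example 3.** Let $k=2$ and

$$\gamma(\theta)=\sin\big(2\pi U+\theta_11_{\{\theta_2>1/2\}}\big).$$

This function is piecewise analytic, and $\beta=0$ by (2). A replica with $J=0$ would have $D_2\tilde\gamma=0$, and so would depend on $\theta_1$ alone. Yet $\partial_1\tilde\gamma$ must vanish a.e. for $\theta_2<1/2$, and be nonzero a.e. for $\theta_2>1/2$. The jump can be made arbitrarily small, but it cannot be removed.

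## 5. VECTOR PERFORMANCE WITH SEVERAL PARAMETERS

In the remaining dimensions, bias no longer controls discontinuity. The obstruction is the familiar one for two gradients whose difference has rank two [7]. The Jacobian determinant is a divergence, and $\beta$ does not test it.

We use Lipschitz truncation in the following form. There is a constant $C=C(k,d)$ such that every $u\in BV(\Theta;\mathbf R^d)$ with $|\nabla u|\le2$ a.e. agrees with a $C$-Lipschitz function outside a set of measure at most $CJ(u)$. This follows from the maximal function argument of [10, Section 6.6.2]. After deleting a null set, $u$ is Lipschitz where the maximal function of $|Du|$ is at most 3. Elsewhere the maximal function of $|D^su|$ exceeds 1, and the weak-type inequality applies.

**Theorem 3.** For all $k,d\ge2$ there is a bounded, piecewise affine $\gamma$ satisfying (A1) for which $\beta=0<J_*$.

*Proof.* Take $\ell\ge4C$. Let $U_1,U_2$ be uniform on $(0,1)$ and $\sigma$ a fair sign, all independent. Put

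$$\gamma_i(\theta)=\frac\sigma\ell\Big(\operatorname{frac}(\ell\theta_i+U_i)-\frac12\Big),\qquad i=1,2,$$

and let the other coordinates vanish. The law of $\gamma(\theta)$ does not depend on $\theta$, and $\gamma(\theta)$ is independent of $\sigma$. The only nonzero partial derivatives are $\partial_1\gamma_1=\partial_2\gamma_2=\sigma$. So $\beta=0$ by (2).

Almost every path $u$ of a replica satisfies, a.e.,

$$|u_i|\le\frac1{2\ell},\qquad|\nabla u|=\sqrt2,\qquad\partial_1u_1\,\partial_2u_2-\partial_2u_1\,\partial_1u_2=1 .$$

Let $w$ be a Lipschitz truncation of $u$, with its coordinates clipped at $\pm1/(2\ell)$. Green's formula on each square in the $(\theta_1,\theta_2)$ variables gives

$$\int_\Theta(\partial_1w_1\,\partial_2w_2-\partial_2w_1\,\partial_1w_2)\,d\theta\le\frac{2C}{\ell}\le\frac12 .$$

The integrand equals 1 a.e. on $\{w=u\}$, and is at least $-C^2$ elsewhere. Hence $1-(1+C^2)\,CJ(u)\le\frac12$. This bounds $J(u)$ below by a positive constant. ∎

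The real-valued sums $c_1\gamma_1+c_2\gamma_2$ in this example also satisfy (2). By Theorem 2, each has replicas with arbitrarily small expected singular variation. It is only the pair that does not.

## 6. CONCLUSIONS

For a scalar performance satisfying (A1), the worst-case bias of IPA equals the amount of discontinuity that no change of construction can remove while keeping the joint law of performance and estimator. The same holds for a vector performance of one parameter satisfying (A1) and (A2). In that case zero bias yields a continuous replica.

With several parameters, which is the usual setting for optimization, continuity is indeed only *almost* necessary. Zero bias for a scalar performance yields replicas with arbitrarily small expected singular variation, but possibly none without any. For a vector performance, even this can fail.

Our results concern only the continuity hypothesis of [12]. We do not claim that the replicas satisfy its other hypothesis, an integrable supremum of the derivative, or that they are cheap to simulate. We also leave open whether (1) holds for $k=1$ and $d\ge2$ without (A2).
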